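\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,float,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\qq}{\mathsf{q}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Contraction Beyond Synchronous Coupling]{Contraction of Stochastic Gradient Kinetic Langevin Integrators Beyond Synchronous Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the contraction estimates of Leimkuhler, Paulin and Whalley [arXiv:2306.08592] for kinetic Langevin integrators, stochastic gradients lower the rate by a term of order $h^2C_G$, where $h$ is the stepsize and $C_G$ is the variance of the Jacobian of the estimator. We ask whether this loss belongs to the Markov chain or only to the coupling, and we show that the thermal noise hides most of it. If the gradient noise satisfies a Poincar\'e inequality with constant $\sigma^2$, the loss is of order $h^3\sigma^2C_G$ for nine integrators, in every dimension. For six of them the same holds for minibatches with bounded terms. For an $m$-convex potential, friction $\gamma$ and large $C_G$, the admissible stepsize grows from order $\gamma m/C_G$ to order $\gamma\sqrt{m/(\sigma^2C_G)}$. For all but one of the integrators we show that this threshold is sharp: beyond it the mixing time can be exponential in the dimension. A bound on the covariance of the noise alone gives no improvement. For stochastic gradient Langevin dynamics we find the threshold exactly.
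\end{abstract}

\maketitle

\section{Introduction}

Bayesian computation with large data sets calls for samplers that work in high dimension and do not need the exact gradient of the log-density. A standard construction is to discretize a Langevin equation and replace the gradient by an unbiased random estimate \cite{WT,CFG}. This article concerns kinetic Langevin dynamics,
\begin{equation}\label{eq:kld}
dX_t=V_t\,dt,\qquad dV_t=-\nabla U(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dB_t,
\end{equation}
where $X_t,V_t\in\R^n$, $\gamma>0$ is the friction and $B_t$ is a Brownian motion. The potential $U$ is $m$-strongly convex and $M$-$\nabla$Lipschitz.

Leimkuhler, Paulin and Whalley \cite{LPW} proved dimension-free Wasserstein contraction for stochastic gradient versions of eight integrators of \eqref{eq:kld}. Apart from unbiasedness, they assume only that the Jacobian of the estimator has variance at most $C_G$. In contrast to \cite{GLMM}, the individual estimates need not come from convex functions. For a small stepsize $h$ their rates have the form
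\[
c(h)=\Theta(mh/\gamma)-\mathcal{O}(h^2C_G/M).
\]
The same loss appears in the current estimates for the UBU integrator (see \cite{CLPW} and \cite[Proposition 2.14]{PWa}). For stochastic gradient Langevin dynamics (SGLD) the loss is $h^2C_G$ \cite[Proposition 1]{PWb}. All these bounds come from synchronous coupling, in which two chains share their Gaussian increments and their minibatches. The Gaussian increments then cancel and play no part in the estimate.

We ask the following question. \emph{Is the loss $h^2C_G$ a property of the chain or of the coupling, and at what stepsize does dimension-free convergence really end?}

The answer depends on how much one step reveals about the minibatch that produced it. Over one step the thermal noise in the velocity has variance about $2\gamma h$, while gradient noise of size $\sigma$ contributes $h^2\sigma^2$. We show that the loss is multiplied by the share $\theta\approx h\sigma^2/(2\gamma+h\sigma^2)$ of the gradient noise in the total. This holds if the gradient noise satisfies a Poincar\'e inequality, and a similar bound holds if it is an average of bounded independent terms (Theorem \ref{thm:main}). The loss then becomes third order in $h$, and the chain contracts at stepsizes for which synchronous coupling provably fails. The resulting stepsize restrictions are sharp (Theorem \ref{thm:lower}), and for SGLD the upper and lower thresholds coincide (Proposition \ref{prop:sgld}). Table \ref{tab:summary} gives a summary.

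\begin{table}[H]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Result & further noise assumption & loss in the rate & restriction on $h$\\
\hline
\cite{LPW,CLPW,PWa} & none & $h^2C_G/M$ & $mM/(\gamma C_G)$\\
Theorem \ref{thm:main}(i) & none & $h^2C_G/\gamma^2$ & $\gamma m/C_G$\\
Theorem \ref{thm:main}(ii) & Poincar\'e inequality & $h^3\sigma^2C_G/\gamma^3$ & $\gamma\sqrt{m/(\sigma^2C_G)}$\\
Theorem \ref{thm:main}(iii) & bounded minibatch terms & $h^3\sigma^2C_G/\gamma^3$ & $\gamma\sqrt{m/(\sigma^2C_G)}$\\
\hline
\end{tabular}
\medskip
\caption{Orders of the loss and of the stepsize restriction that it causes, for small $h$ and $\gamma\gtrsim\sqrt M$. The last row is for EM, SES, BBK, SPV, SVV and OBABO. For BAOAB, rOABAO and UBU it holds in $\W_1$ with an additional loss of order $h^{5/2}$.}
\label{tab:summary}
\end{table}

It is known that Gaussian convolution hides a centred perturbation. This was quantified asymptotically in \cite{CNW}, and it has been used to bound the \emph{bias} of stochastic gradient samplers in \cite{DNR,PWa,PWb}. The work closest to ours is that of Paulin and Whalley \cite{PWa}, which also considers noise with a Poincar\'e inequality. Its convolution inequalities compare the noise at one position with a Gaussian. They therefore leave an additive error, which does not vanish when two chains approach each other. Contraction requires a bound proportional to the distance between the chains, and this is what we prove. State-dependent noise is also treated in \cite{CYBJ}, in the overdamped case, by coupling an approximating diffusion. We work with the discrete chain and its non-Gaussian noise directly.

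\section{Assumptions and definitions}

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_{L^2}$ for the root mean square norm of a random vector. The class $\mathcal{C}$ consists of the $C^1$ functions with bounded gradient.

\subsection{Assumptions on the potential}

\begin{assumption}\label{as:U}
$U\in C^2(\R^n)$ and $mI_n\preceq\nabla^2U\preceq MI_n$, where $0<m\le M$.
\end{assumption}

\subsection{Assumptions on the stochastic gradient}

A stochastic gradient is a jointly measurable map $\mathcal G(x,W)=\nabla U(x)+g(x,W)$, where $W$ is a random variable and $g(x,W)$ is centred and square integrable for every $x$. An independent copy of $W$ is drawn at each step.

\begin{assumption}[Jacobian variance]\label{as:J}
The map $g$ is $C^1$ in $x$, and $\E|D_xg(x,W)u|^2\le C_G|u|^2$ for all $x,u\in\R^n$.
\end{assumption}

This bound follows from the operator norm bound $\E\|D_xg(x,W)\|^2\le C_G$ of \cite{LPW}. It makes the difference quotients of $g$ bounded in $L^2$, hence uniformly integrable, so $\E D_xg(x,W)=0$. The improved rates need one of the next two conditions.

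\begin{assumption}[Poincar\'e noise]\label{as:P}
For all $x\in\R^n$ and $\psi\in\mathcal C$,
\[
\Var\psi(g(x,W))\le\sigma^2\,\E|\nabla\psi(g(x,W))|^2 .
\]
\end{assumption}

This holds for Gaussian noise with covariance at most $\sigma^2I_n$. More generally it holds when $g(x,\cdot)$ is a $\sigma$-Lipschitz function of a standard Gaussian vector.

\begin{assumption}[Minibatch noise]\label{as:B}
$W=(W_1,\dots,W_{N_b})$ has i.i.d.\ entries and
\[
g(x,W)=\frac1{N_b}\sum_{j=1}^{N_b}g_0(x,W_j),
\]
where $g_0$ is $C^1$ in $x$, $|g_0|\le K$, and $\Cov g(x,W)\preceq\sigma^2I_n$ for all $x$.
\end{assumption}

\subsection{Modified Euclidean Norms}

Each integrator will come with constants $b,r>0$. For $z=(x,v)\in\R^{2n}$ we use the coordinates $y=x+bv$ and $w=bv$, similar to those of \cite{DRD}, and the norm
\[
\|z\|_r^2=|y|^2+r|w|^2 .
\]
This is the norm $\|z\|_{a,b}$ of \cite{LPW} with $a=(1+r)b^2$. It is equivalent to the Euclidean norm with constants independent of $n$. By the Cauchy--Schwarz inequality,
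\begin{equation}\label{eq:pos}
|y-\omega w|\le\sqrt{1+1/r}\,\|z\|_r\qquad\text{for }0\le\omega\le1 .
\end{equation}

\subsection{Wasserstein Distance}

Let $E$ be a finite-dimensional inner product space with norm $\|\cdot\|$. Gradients, adjoints and operator norms on $E$ refer to its inner product. We write $\W_p$ for the $p$-Wasserstein distance on the space $\mathcal P_p(E)$ of laws with finite $p$-th moment, and $\W_{p,r}$ when $E=(\R^{2n},\|\cdot\|_r)$. We will not construct a coupling explicitly. Instead we use a form of Kuwada's duality between gradient estimates and Wasserstein contraction \cite{Kuw}.

\begin{proposition}\label{prop:dual}
Let $T:E\to E$ be a random $C^1$ map with $\E\|T(0)\|^2<\infty$ and $\sup_z\E\|DT(z)u\|^2<\infty$ for each $u$. Let $P(z,\cdot)$ be the law of $T(z)$. Suppose that for all $z,u\in E$ and $f\in\mathcal C$,
\begin{equation}\label{eq:dual}
\big|\E\langle\nabla f(T(z)),DT(z)u\rangle\big|\le L\,\|u\|\,\|\nabla f(T(z))\|_{L^2}.
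\end{equation}
Then $\W_2(\mu P,\nu P)\le L\,\W_2(\mu,\nu)$ on $\mathcal P_2(E)$. If \eqref{eq:dual} holds with $\sup\|\nabla f\|$ in place of the last factor, then $\W_1(\mu P,\nu P)\le L\,\W_1(\mu,\nu)$ on $\mathcal P_1(E)$. If $L<1$, then $P$ has a unique invariant measure in the corresponding space.
\end{proposition}

\begin{proof}
Let $Z_s=T(z+su)$ have law $\mu_s$. For $\varphi\in C_c^\infty((0,1)\times E)$ the derivative of $s\mapsto\varphi(s,Z_s)$ integrates to zero. Hence \eqref{eq:dual} gives
\[
\Big|\int_0^1\!\!\int\partial_s\varphi\,d\mu_s\,ds\Big|\le L\|u\|\,\|\nabla\varphi\|_{L^2(d\mu_s\,ds)} .
\]
By the Riesz representation theorem there is a vector field $V$ with $\|V\|_{L^2(d\mu_s\,ds)}\le L\|u\|$ such that $\partial_s\mu_s+\nabla\cdot(V_s\mu_s)=0$ in distributions. Every weakly continuous solution of this equation in $\mathcal P_2(E)$ satisfies $\W_2(\mu_0,\mu_1)\le\int_0^1\|V_s\|_{L^2(\mu_s)}\,ds$ \cite[Theorem 8.3.1]{AGS}. This proves the claim for point masses. Integrating a measurable family of optimal couplings \cite[Corollary 5.22]{Vil} gives the general case.

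Under the second hypothesis, $Pf$ is $L$-Lipschitz for every $1$-Lipschitz $f\in\mathcal C$. The $\W_1$ bound follows by mollification and Kantorovich duality. The last statement is Banach's fixed point theorem.
\end{proof}

\section{Proof Strategy}\label{sec:strategy}

After a translation and a scaling, one step of each integrator has the form $\pp X+\qq\xi$. Here $X$ is the gradient noise, $\xi\sim\mathcal N(0,I_n)$ is the thermal noise, and $\pp,\qq:\R^n\to E$ are linear maps. The derivative of the step in a direction $u$ is $Au+\pp J$, where $A$ is deterministic and $J$ is the Jacobian noise.

Throughout this section, $X$ and $J$ are centred and square integrable, the pair $(X,J)$ is independent of $\xi$, and
\[
F=\nabla f(\pp X+\qq\xi),\qquad f\in\mathcal C .
\]
We look for a small constant $\Gamma$ such that
\begin{equation}\label{eq:key}
|\E\langle F,\pp J\rangle|\le\sqrt\Gamma\,\|J\|_{L^2}\,\|F-\E F\|_{L^2}.
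\end{equation}
The term $Au$ pairs only with $\E F$, and $\|\E F\|^2+\|F-\E F\|^2_{L^2}=\|F\|^2_{L^2}$. So \eqref{eq:key} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:combine}
|\E\langle F,Au+\pp J\rangle|\le\big(\|Au\|^2+\Gamma\|J\|_{L^2}^2\big)^{1/2}\,\|F\|_{L^2},
\end{equation}
which is of the form \eqref{eq:dual}. This is a discrete analogue of the way in which derivatives of a diffusion coefficient are absorbed in Bakry--\'Emery calculus \cite{BGL}.

The choice $\Gamma=\|\pp\|^2$ is always valid and corresponds to synchronous coupling. One can do better because $J$ is independent of $\xi$, and averaging over $\xi$ makes $F$ a slowly varying function of $X$.

\begin{proposition}\label{prop:poinc}
Suppose that $\Var\psi(X)\le\chi\,\E|\nabla\psi(X)|^2$ for all $\psi\in\mathcal C$. Then for every $t\ge0$, \eqref{eq:key} holds with
\[
\Gamma=\|\pp-t\qq\|^2+t^2\chi\|\pp\|^2 .
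\]
\end{proposition}

\begin{proof}
Put $F_1=\E[F|X]-\E F$ and $F_2=F-\E[F|X]$, so that $\|F-\E F\|_{L^2}^2=\|F_1\|_{L^2}^2+\|F_2\|_{L^2}^2$. Gaussian integration by parts shows that
\[
\Psi(\zeta):=\E[\qq^*\nabla f(\pp\zeta+\qq\xi)]=\E[\xi\,f(\pp\zeta+\qq\xi)].
\]
Hence each component of $\Psi$ lies in $\mathcal C$, and $\partial_j\Psi_i(\zeta)=\E[\xi_i\,(\pp^*\nabla f(\pp\zeta+\qq\xi))_j]$. The variables $1,\xi_1,\dots,\xi_n$ are orthonormal, so Bessel's inequality gives
\[
\sum_{i,j}(\partial_j\Psi_i(X))^2\le\E\big[|\pp^*F_2|^2\,\big|\,X\big].
\]
Applying the Poincar\'e inequality to each component, we obtain
\[
\|\Psi(X)-\E\Psi(X)\|_{L^2}\le\sqrt\chi\,\|\pp\|\,\|F_2\|_{L^2}.
\]
Since $J$ is centred and $\E[F|X,J]=\E[F|X]$,
\begin{align*}
|\E\langle F,\pp J\rangle|&=\big|\E\langle F_1,(\pp-t\qq)J\rangle+t\,\E\langle\Psi(X)-\E\Psi(X),J\rangle\big|\\
&\le\big(\|\pp-t\qq\|\,\|F_1\|_{L^2}+t\sqrt\chi\,\|\pp\|\,\|F_2\|_{L^2}\big)\|J\|_{L^2}.
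\end{align*}
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

For $\pp=\qq=I_n$ the best $t$ gives $\Gamma=\chi/(1+\chi)$. This case is the known bound on the squared maximal correlation of $X$ and $X+\xi$ (see \cite{CCSW,KO}). We also need $\pp\ne\qq$, because in BAOAB, rOABAO and UBU the two noises enter in different directions. Subsampling noise is discrete and has no Poincar\'e inequality, so it requires a separate argument.

\begin{proposition}\label{prop:batch}
Suppose that $(X,J)=\sum_{j=1}^{N}(X_j,J_j)$ with i.i.d.\ summands, that $|X_j|\le\kappa$, and that $\Cov X\preceq\chi I_n$. Then
\begin{align*}
|\E\langle F,\pp J\rangle|\le{}&\big(\sqrt\chi\,e^{4\kappa^2}\|\qq\|+\|\pp-\qq\|\big)\|J\|_{L^2}\|F-\E F\|_{L^2}\\
&+\sqrt{2N}\,\kappa\,\|\pp-\qq\|\,\|J\|_{L^2}\sup\|\nabla f\| .
\end{align*}
\end{proposition}

\begin{proof}
We have $|\E\langle F,(\pp-\qq)J\rangle|\le\|\pp-\qq\|\|J\|_{L^2}\|F-\E F\|_{L^2}$. It remains to bound $\E\langle F,\qq J\rangle$, which equals $N\,\E\langle F,\qq J_1\rangle$ by symmetry. The summands are centred, with
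\begin{equation}\label{eq:single}
\|J_1\|_{L^2}^2=\|J\|_{L^2}^2/N,\qquad\Cov X_1\preceq(\chi/N)I_n .
\end{equation}
Let $X_1'$ be a copy of $X_1$ that is independent of everything else. Put $X'=X-X_1+X_1'$ and $Y=X_1-X_1'$, and define
\[
Z=\pp X+\qq\xi,\qquad Z'=\pp X'+\qq(\xi+Y).
\]
Then $Z-Z'=(\pp-\qq)Y$ and $\|Y\|_{L^2}\le\sqrt2\kappa$. Integration by parts in $\xi$ gives
\begin{equation}\label{eq:swap}
\begin{split}
|\E\langle\nabla f(Z)-\nabla f(Z'),\qq J_1\rangle|&=|\E[(f(Z)-f(Z'))\langle\xi,J_1\rangle]|\\
&\le\sqrt2\,\kappa\,\|\pp-\qq\|\,\|J_1\|_{L^2}\sup\|\nabla f\| .
\end{split}
\end{equation}

Let $\E'$ denote expectation given $(X_1',X_2,\dots,X_N)$, and put $H(\zeta)=\qq^*(\nabla f(\pp X'+\qq\zeta)-\E F)$. Using $\E'J_1=0$ and shifting the Gaussian variable,
\[
\E'\langle\nabla f(Z'),\qq J_1\rangle=\E'\langle H(\xi+Y),J_1\rangle=\E'\langle H(\xi),\Lambda(\xi)\rangle,
\]
where $\Lambda(\zeta)=\E'[J_1e^{\langle Y,\zeta\rangle-|Y|^2/2}]$. Let $(\tilde J_1,\tilde Y)$ be a conditionally independent copy of $(J_1,Y)$. The usual second moment computation for Gaussian mixtures gives
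\[
\E'|\Lambda(\xi)|^2=\E'\big[\langle J_1,\tilde J_1\rangle e^{\langle Y,\tilde Y\rangle}\big]=\sum_{l\ge1}\frac1{l!}\big|\E'[J_1\otimes Y^{\otimes l}]\big|^2 .
\]
Because $\E'J_1=0$, we may replace $Y^{\otimes l}$ by
\[
Y^{\otimes l}-(-X_1')^{\otimes l}=\sum_{i=0}^{l-1}Y^{\otimes i}\otimes X_1\otimes(-X_1')^{\otimes(l-1-i)} .
\]
By \eqref{eq:single}, every real random variable $S$ satisfies $|\E'[SX_1]|^2\le(\chi/N)\,\E'S^2$. Apply this to each entry of $J_1\otimes Y^{\otimes i}\otimes(-X_1')^{\otimes(l-1-i)}$ and sum over the entries. Since $|Y|\le2\kappa$, the triangle inequality over $i$ yields
\[
\big|\E'[J_1\otimes Y^{\otimes l}]\big|\le l(2\kappa)^{l-1}\sqrt{\chi/N}\,\|J_1\|_{L^2}.
\]
Now $\sum_{l\ge1}l^2t^{l-1}/l!=(1+t)e^t\le e^{2t}$. With $t=4\kappa^2$ we get $\E'|\Lambda(\xi)|^2\le e^{8\kappa^2}(\chi/N)\|J_1\|^2_{L^2}$. Also $(X',\xi)$ has the law of $(X,\xi)$, so $\|H(\xi)\|_{L^2}\le\|\qq\|\|F-\E F\|_{L^2}$. Therefore
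\[
|\E\langle\nabla f(Z'),\qq J_1\rangle|\le e^{4\kappa^2}\sqrt{\chi/N}\,\|\qq\|\,\|J_1\|_{L^2}\|F-\E F\|_{L^2}.
\]
Add \eqref{eq:swap}, multiply by $N$ and use \eqref{eq:single}.
\end{proof}

\section{Numerical Integrators}\label{sec:schemes}

We treat the eight integrators of \cite{LPW} and the UBU integrator of \cite{CLPW,PWa}. As in \cite{LPW}, velocity updates at the same position share one stochastic gradient $G$, and we permute the substeps cyclically so that each step uses a single fresh $G$. All our statements concern this permuted Markov chain, whose kernel we call $P_h$. After an initial partial step its positions are those of the original scheme. For SPV and UBU they are the half-step positions at which the gradient is evaluated.

In the coordinates $(y,w)=(x+bv,bv)$, every scheme takes the form
\begin{equation}\label{eq:normal}
\begin{split}
y'&=y-\delta G+\tau\xi,\qquad\qquad G=\mathcal G(y-\omega w,W),\\
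w'&=\eta w-\beta\delta G+(\beta+\Delta)\tau\xi+\tilde\tau\tilde\xi,
\end{split}
\end{equation}
where $W$, $\omega$ and $\xi,\tilde\xi\sim\mathcal N(0,I_n)$ are independent. The constants are listed in Table \ref{tab:constants} and are obtained by substitution in the update rules below. We have $\omega=1$ except for rOABAO, and $\tilde\tau=0$ except for SES and UBU. For EM, SES and BBK we assume throughout that $\gamma h\le1$. In all cases
\[
0\le\eta<1,\qquad\beta,\Delta\ge0,\qquad\beta+\Delta\le1,\qquad\Delta\le\gamma h/2,\qquad0\le\omega\le1 .
\]

\begin{table}[H]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
Algorithm & $\eta$ & $b$ & $\delta$ & $\tau^2$ & $\beta$ & $\Delta$\\
\hline
EM & $1-\gamma h$ & $1/\gamma$ & $h/\gamma$ & $2\delta$ & $1$ & $0$\\
SES & $e^{-\gamma h}$ & $1/\gamma$ & $h/\gamma$ & $2\delta$ & $\bar\eta$ & $0$\\
BBK & $\frac{2-\gamma h}{2+\gamma h}$ & $h\eta/(1-\eta)$ & $h/\gamma$ & $2\delta$ & $\eta$ & $0$\\
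SPV, SVV & $e^{-\gamma h}$ & $h\eta/(1-\eta)$ & $h/\gamma$ & $2\delta_0$ & $\eta$ & $0$\\
OBABO & $e^{-\gamma h}$ & $h\eta/(1-\eta)$ & $\delta_0$ & $2\delta$ & $\eta$ & $0$\\
BAOAB & $e^{-\gamma h}$ & $\delta_0/h$ & $\delta_0$ & $2\delta$ & $\eta$ & $(1-\eta)/2$\\
rOABAO & $e^{-\gamma h}$ & $h/(1-\eta)$ & $\delta_0$ & $2\delta$ & $\frac{2\eta}{1+\eta}$ & $\frac{1-\eta}{1+\eta}$\\
UBU & $e^{-\gamma h}$ & $1/\gamma$ & $h/\gamma$ & $2\delta$ & $\eta$ & $\bar\eta-\eta$\\
\hline
\end{tabular}
\medskip
\caption{Constants in \eqref{eq:normal}, with $\delta_0=\frac{h^2(1+\eta)}{2(1-\eta)}$ and $\bar\eta=\frac{1-\eta}{\gamma h}$.}
\label{tab:constants}
\end{table}

\subsection{Euler--Maruyama}
The EM update is $x'=x+hv$, $v'=(1-\gamma h)v-hG+\sqrt{2\gamma h}\,\xi$.

\subsection{Stochastic Euler Scheme and UBU}
SES solves \eqref{eq:kld} for time $h$ with the gradient frozen at $G$. The permuted UBU step applies $v\to v-hG$ and then solves \eqref{eq:kld} for time $h$ with zero force. In both cases $y'=y-(h/\gamma)G+\sqrt{2/\gamma}\,B_h$. The noise in $w'$ is
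\[
\sqrt{2/\gamma}\int_0^he^{-\gamma(h-s)}\,dB_s=\bar\eta\tau\xi+\tilde\tau\tilde\xi,\qquad\xi=B_h/\sqrt h .
\]
Here $\tilde\tau^2/\tau^2$ is the variance of $e^{-\gamma s}$ for $s$ uniform on $[0,h]$. This variable lies in $[\eta,1]$ and has mean $\bar\eta$, so
\begin{equation}\label{eq:tildetau}
\tilde\tau^2\le\tau^2(1-\bar\eta)(\bar\eta-\eta).
\end{equation}

\subsection{BBK, OBABO and Stochastic Position and Velocity Verlet}
Merging the velocity updates that lie between two position updates gives
\[
v'=\eta v-\tilde hG+\sqrt{1-\eta^2}\,\xi,\qquad x'=x+hv'.
\]
For BBK and OBABO, $\tilde h=h(1+\eta)/2$. For SPV and SVV, $\tilde h=(1-\eta)/\gamma$. In BBK the two merged half steps use the same Gaussian vector, as in \cite[Section 4.4]{LPW}.

\subsection{BAOAB}
A full kick, a half drift, an Ornstein--Uhlenbeck step and a second half drift give
\[
v'=\eta(v-hG)+\sqrt{1-\eta^2}\,\xi,\qquad x'=x+\tfrac h2(v-hG+v').
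\]

\subsection{Randomized midpoint method}
The scheme rOABAO evaluates $G$ at $x+sv$, with $s$ uniform on $[0,h]$, and sets
\[
x'=x+hv-\tfrac{h^2}2G,\qquad v'=\eta(v-hG)+\sqrt{1-\eta^2}\,\xi .
\]
Thus $\omega=1-s/b\in[\eta,1]$.

\section{Convergence Rates}

For each scheme we define
\begin{equation}\label{eq:params}
r=\sqrt{\frac{M\delta}{1-\eta}},\qquad\chi=\frac{\delta^2\sigma^2}{\tau^2},\qquad\theta=\frac{\chi}{1+\chi},\qquad\kappa=\frac{\delta K}{\tau N_b}.
\end{equation}
As $h\to0$ we have $r\to\sqrt M/\gamma$, $\delta\sim h/\gamma$, $\theta\sim\chi\sim h\sigma^2/(2\gamma)$ and $\kappa=\mathcal O(h^{1/2})$.

\begin{theorem}\label{thm:main}
Consider a scheme in Table \ref{tab:constants} with $r\le1/2$, under Assumptions \ref{as:U} and \ref{as:J}. Let
\[
c(h)=(2-3r)\,m\delta-\Gamma\,\delta^2C_G
\]
and suppose that $c(h)>0$, where $\Gamma$ is one of the following.
\begin{enumerate}
\item[(i)] With no further assumption, $\Gamma=1+r$.
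\item[(ii)] Under Assumption \ref{as:P}, $\Gamma=(1+r)\theta+r\Delta^2$.
\item[(iii)] Under Assumption \ref{as:B}, $\Gamma=\big(e^{4\kappa^2}\sqrt{(1+r)\chi}+\sqrt r\,\Delta\big)^2$.
\end{enumerate}
In cases {\rm(i)} and {\rm(ii)}, and in case {\rm(iii)} if $\Delta=0$, we have for all $\mu,\nu\in\mathcal P_2(\R^{2n})$ and $k\in\mathbb N$
\begin{equation}\label{eq:W2}
\W_{2,r}^2(\mu P_h^k,\nu P_h^k)\le(1-c(h))^k\,\W_{2,r}^2(\mu,\nu),
\end{equation}
and $P_h$ has a unique invariant measure in $\mathcal P_2(\R^{2n})$. In case {\rm(iii)}, for every scheme and all $\mu,\nu\in\mathcal P_1(\R^{2n})$,
\begin{equation}\label{eq:W1}
\W_{1,r}(\mu P_h^k,\nu P_h^k)\le\Big(\sqrt{1-c(h)}+\kappa\Delta\delta\sqrt{3N_bC_G}\Big)^k\,\W_{1,r}(\mu,\nu).
\end{equation}
\end{theorem}

The condition $r\le1/2$ holds for OBABO, BAOAB and rOABAO when $h\le(1-\eta)/(2\sqrt M)$. For the other schemes it holds when $\gamma h\le1$ and $\gamma^2\ge8M$, and for EM $\gamma^2\ge4M$ suffices. The theorem therefore covers the parameter ranges of \cite[Table 2]{LPW} and \cite[Proposition 2.14]{PWa}.

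Part (i) is a sharper form of the synchronous estimate, with $h^2C_G/\gamma^2$ in place of $h^2C_G/M$ for small $h$. Parts (ii) and (iii) are the main result. In part (ii), and in part (iii) with $\Delta=0$, the loss is
\[
\Gamma\delta^2C_G=(1+r)\,\frac{h^3\sigma^2C_G}{2\gamma^3}+\mathcal O(h^4).
\]
The constant $\sigma^2$ bounds the noise in each direction, so this leading term involves neither the dimension nor the trace of the covariance.

\begin{remark}\label{rem:steps}
Under Assumption \ref{as:P}, take OBABO with $\gamma h=1$ and choose $h$ so that
\[
\delta=\min\Big\{\frac1{8M},\ \max\Big(\frac m{6C_G},\sqrt{\frac m{3\sigma^2C_G}}\Big)\Big\}.
\]
Then $r\le1/2$, and $\theta\le\min(1,\delta\sigma^2/2)$ gives $\theta\delta C_G\le m/6$. Hence $c(h)\ge m\delta/4$, and
\[
\frac1{c(h)}=\mathcal O\Big(\frac Mm+\min\Big\{\frac{C_G}{m^2},\frac{\sigma\sqrt{C_G}}{m^{3/2}}\Big\}\Big).
\]
Part (i) gives only the first term of the minimum. The second term is smaller when the length $\sigma/\sqrt{C_G}$ over which the noise varies is shorter than the width $1/\sqrt m$ of the target.
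\end{remark}

\begin{remark}\label{rem:relative}
The proof of \eqref{eq:W2} uses the bound in Assumption \ref{as:J} only through its consequence $\E|D_xg(x,W)u|^2\le(C_G/m)\langle u,\nabla^2U(x)u\rangle$. This weaker condition may be assumed instead.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}

As in \cite{LPW}, the deterministic part reduces to the positivity of a $2\times2$ matrix. The form \eqref{eq:normal} allows one computation for all the schemes.

\begin{proposition}\label{prop:matrix}
Let $r\le1/2$, $0<\alpha\le2-3r$ and $0\le\omega\le1$, and let $Q$ be symmetric with spectrum in $[m,M]$. For $u=(y,w)$ put $\hat u=y-\omega w$ and $A_Qu=(y-\delta Q\hat u,\ \eta w-\beta\delta Q\hat u)$. Then
\[
\|A_Qu\|_r^2+(2-3r-\alpha)\,\delta\langle\hat u,Q\hat u\rangle\le(1-\alpha m\delta)\|u\|_r^2 .
\]
\end{proposition}

\begin{proof}
By diagonalizing $Q$ we may take $n=1$. Put $d=\delta Q$, so that $m\delta\le d\le r^2(1-\eta)$. Substituting $y=\hat u+\omega w$ gives
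\[
(1-\alpha d)\|u\|_r^2-\|A_Qu\|_r^2-(2-3r-\alpha)d\,\hat u^2=d\,\big(H_{11}\hat u^2+2H_{12}\hat uw+H_{22}w^2\big),
\]
where
\[
H_{11}=3r-(1+r\beta^2)d,\quad H_{12}=(1-\alpha)\omega+r\eta\beta,\quad H_{22}=\frac{r(1-\eta^2)}d-\alpha(\omega^2+r).
\]
We have $H_{11}\ge3r-\frac32r^2\ge\frac94r$. Since $\alpha r\le r(2-3r)\le\frac13$, we also have $rH_{22}\ge1+\eta-\frac12$. Finally $|H_{12}|\le1+\eta/2$. Hence
\[
H_{11}H_{22}\ge\tfrac98+\tfrac94\eta>1+\tfrac54\eta\ge H_{12}^2 .
\]
The quadratic form is nonnegative, and the claim follows from $d\ge m\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $E=(\R^{2n},\|\cdot\|_r)$ and let $T$ be the random map \eqref{eq:normal}. By Assumptions \ref{as:U} and \ref{as:J} it has the regularity required in Proposition \ref{prop:dual}. Fix $z=(y,w)$ and a direction $u$, and condition on $(\omega,\tilde\xi)$. Put $x=y-\omega w$ and $Q=\nabla^2U(x)$, and define
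\[
X=-\frac\delta\tau g(x,W),\quad J=-\delta D_xg(x,W)\hat u,\quad\pp\zeta=(\zeta,\beta\zeta),\quad\qq\zeta=(\zeta,(\beta+\Delta)\zeta).
\]
Then, for a point $z_0$ that does not depend on $(W,\xi)$,
\[
T(z)=z_0+\tau(\pp X+\qq\xi),\qquad DT(z)u=A_Qu+\pp J .
\]
For $f\in\mathcal C$ we apply Section \ref{sec:strategy} to the function $\tau^{-1}f(z_0+\tau\,\cdot)$, so that $F=\nabla f(T(z))$. Note that
\[
\|\pp\|^2=1+r\beta^2\le1+r,\qquad\|\qq\|^2\le1+r,\qquad\|\pp-\qq\|=\sqrt r\,\Delta .
\]

In case (i), \eqref{eq:key} follows from the Cauchy--Schwarz inequality. In case (ii), $X$ has Poincar\'e constant at most $\chi$, and we use Proposition \ref{prop:poinc} with $t=1-\theta$. Then $t^2\chi=\theta(1-\theta)$, and since $\beta,\Delta\ge0$,
\[
\|\pp-t\qq\|^2=\theta^2+r(\theta\beta-t\Delta)^2\le\theta^2\|\pp\|^2+r\Delta^2 .
\]
So \eqref{eq:key} holds with the constant $\theta\|\pp\|^2+r\Delta^2\le\Gamma$. In case (iii), Proposition \ref{prop:batch} applies with $N=N_b$. It gives \eqref{eq:key} with an extra term, which by \eqref{eq:pos} satisfies
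\begin{equation}\label{eq:extra}
\sqrt{2N_br}\,\kappa\Delta\,\|J\|_{L^2}\sup\|\nabla f\|_r\le\kappa\Delta\delta\sqrt{3N_bC_G}\,\|u\|_r\sup\|\nabla f\|_r .
\end{equation}

Now take $\alpha=c(h)/(m\delta)$, so that $2-3r-\alpha=\Gamma\delta C_G/m$. Then
\[
\Gamma\|J\|_{L^2}^2\le\Gamma\delta^2\frac{C_G}m\langle\hat u,Q\hat u\rangle=(2-3r-\alpha)\,\delta\langle\hat u,Q\hat u\rangle .
\]
By \eqref{eq:combine} and Proposition \ref{prop:matrix},
\[
|\E\langle F,DT(z)u\rangle|\le\sqrt{1-c(h)}\,\|u\|_r\|F\|_{L^2},
\]
with \eqref{eq:extra} added in case (iii). By Jensen's inequality the bound is preserved when we average over $(\omega,\tilde\xi)$. Proposition \ref{prop:dual} now gives \eqref{eq:W2} and \eqref{eq:W1} for $k=1$, and we iterate.
\end{proof}

\section{Loss of Convergence}

We now show that the restrictions in Theorem \ref{thm:main} belong to the chain itself. The mechanism is a noise-induced transition in the sense of Horsthemke and Lefever \cite{HL}: stronger noise keeps the chain at a larger radius, where the noise is stronger. The point here is that the transition occurs where $c(h)$ changes sign.

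\begin{definition}
Fix a scheme and its parameters. A sequence of stochastic gradients for $U(x)=m|x|^2/2$ on $\R^n$, $n\in\mathbb N$, is \emph{metastable} if there are $c_*>0$ and $\mu_n,\nu_n\in\mathcal P_2$ such that, for all large $n$ and all $k\le e^{c_*n}$,
\[
\|\mu_nP_h^k-\nu_nP_h^k\|_{\rm TV}\ge1-e^{-c_*n},\qquad\W_1(\mu_nP_h^k,\nu_nP_h^k)\ge c_*\W_2(\mu_n,\nu_n)>0 .
\]
\end{definition}

Metastability rules out dimension-free convergence in $\W_1$ or $\W_2$, whatever the coupling, the prefactor or the modified norm.

\begin{theorem}\label{thm:lower}
Consider a scheme in Table \ref{tab:constants} other than rOABAO, with $r\le1/2$, and let $\sigma>0$.
\begin{enumerate}
\item[(i)] If $\theta\delta C_G>2m$, there is a metastable sequence satisfying Assumptions \ref{as:J} and \ref{as:P}. There is also one satisfying Assumptions \ref{as:J} and \ref{as:B}, with $\kappa\to0$ as $n\to\infty$.
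\item[(ii)] If $\delta C_G>2m$, there is a metastable sequence satisfying Assumption \ref{as:J} and $\Cov g(x,W)\preceq\sigma^2I_n$.
\end{enumerate}
All these examples satisfy the operator norm bound $\E\|D_xg(x,W)\|^2\le C_G$.
\end{theorem}

For the six schemes with $\Delta=0$, under Assumptions \ref{as:U}--\ref{as:P}, we therefore have
\[
\text{contraction if }\ \theta\delta C_G<\frac{2-3r}{1+r}\,m,\qquad\text{metastable examples if }\ \theta\delta C_G>2m .
\]
The two constants differ by a factor of at most $6$, and they agree as $r\to0$. For BAOAB and UBU the first condition holds with $1+2r$ in the denominator whenever $\Delta^2\le\theta$, which is true for small $h$. When $\tau^2=2\delta$, the equation $\theta\delta C_G=2m$ has the solution
\[
\delta_*=\frac m{C_G}+\sqrt{\frac{m^2}{C_G^2}+\frac{4m}{\sigma^2C_G}} .
\]
Part (ii) shows that Theorem \ref{thm:main}(i) is sharp in the same sense. It also shows that Assumptions \ref{as:P} and \ref{as:B} cannot be replaced by a covariance bound, however small.

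\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\zeta\in\R^n$ have i.i.d.\ centred coordinates of variance one, which are sub-Gaussian uniformly in $n$.

\emph{Step 1: constant noise level.} If $g=s\zeta$ for a constant $s\ge0$, then \eqref{eq:normal} is a linear recursion with independent coordinates. It is stable by Proposition \ref{prop:matrix}. Under its stationary law $\mu^s$ the coordinates of $x$ are i.i.d., with the law of
\begin{equation}\label{eq:stat}
\sqrt{v_0}\,\xi_0+s\sum_{l\ge1}c_l\zeta^{(l)},\qquad v_1:=\sum_{l\ge1}c_l^2 .
\end{equation}
Here $\xi_0\sim\mathcal N(0,1)$ and the copies $\zeta^{(l)}$ of $\zeta_1$ are independent, and $c_l$ decays geometrically. We claim that
\begin{equation}\label{eq:v}
v_1\ge\frac\delta{2m},\qquad\frac{\sigma^2v_1^2}{v_0+\sigma^2v_1}\ge\frac{\theta\delta}{2m}.
\end{equation}

Put $d=m\delta\le1/4$, $\epsilon=1-\eta$, $p=1-\beta$ and $q=1-\beta-\Delta$. Table \ref{tab:constants} shows that $0\le q\le p\le\epsilon$. An input entering $(y,w)$ with weights $(e_1,e_2)$ reaches $x=y-w$ through the transfer function $\Pi/D$, where
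\[
\Pi(t)=e_1(t-\eta)-e_2(t-1),\qquad D(t)=(t-1)(t-\eta)+d\,(p(t-1)+\epsilon).
\]
The polynomial $D$ is the characteristic polynomial of the recursion, so $D(\pm1)>0$. By the Yule--Walker equations, the autoregression with polynomial $D$ and unit innovations has autocovariances $\varrho_0,\varrho_1$ with $\varrho_0\pm\varrho_1=1/((1-D(0))D(\pm1))$. A unit white noise input therefore contributes
\[
\frac1{2(1-D(0))}\Big(\frac{\Pi(1)^2}{D(1)}+\frac{\Pi(-1)^2}{D(-1)}\Big)
\]
to the variance of $x$. We have $D(1)=d\epsilon$ and $1-D(0)=\epsilon(1-e_0)$, where $e_0=d(\epsilon-p)/\epsilon\in[0,1)$. Summing over the inputs gives
\[
v_0=\frac{\tau^2}{2d(1-e_0)}\Big(1+\frac{d\,n_0}{\epsilon D(-1)}\Big),\qquad v_1=\frac{\delta^2}{2d(1-e_0)}\Big(1+\frac{d\,n_1}{\epsilon D(-1)}\Big),
\]
with $n_0=(\epsilon-2q)^2+4\tilde\tau^2/\tau^2$ and $n_1=(\epsilon-2p)^2$.

By \eqref{eq:tildetau}, $\tilde\tau^2/\tau^2\le q(\epsilon-q)$. Hence
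\[
n_0\le\epsilon^2=n_1+4p(\epsilon-p)\le n_1+(\epsilon-p)D(-1).
\]
The last inequality is trivial if $p\in\{0,\epsilon\}$, which covers every scheme except SES. For SES, $p\le\gamma h/2\le1/2$ and $D(-1)\ge2(1+\eta)-d\ge2$, so it holds there too. It follows that
\[
\frac{v_0}{v_1}\le(1+e_0)\frac{\tau^2}{\delta^2},\qquad v_1\ge(1+e_0)\frac\delta{2m}.
\]
Thus $\sigma^2v_1^2/(v_0+\sigma^2v_1)\ge v_1\chi/(1+e_0+\chi)\ge\theta\delta/(2m)$, which proves \eqref{eq:v}.

\emph{Step 2: two noise levels.} For $A\ge0$ put
\[
R(x)=\Big(\frac1n\sum_{i=1}^n(|x_i|-A)_+^2\Big)^{1/2},\qquad\bar R(s)=\Big(\int R^2\,d\mu^s\Big)^{1/2}.
\]
The function $R$ is $n^{-1/2}$-Lipschitz, and it is $C^1$ where it is positive. In all our examples $\bar R$ does not depend on $n$. Suppose that there are $0\le s_1<s_2\le\sigma$ with
\begin{equation}\label{eq:gap}
s_2-s_1<\sqrt{C_G}\,\big(\bar R(s_2)-\bar R(s_1)\big).
\end{equation}
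Then we can choose $\bar R(s_1)<R_1<R_2<\bar R(s_2)$ and a smooth nondecreasing function $\phi$ with $\phi=s_1$ on $[0,R_1]$, $\phi=s_2$ on $[R_2,\infty)$ and $\sup(\phi')^2<C_G$. Define
\[
g(x,\zeta)=\phi(R(x))\,\zeta .
\]
Its covariance is at most $\sigma^2I_n$. Its Jacobian $\phi'(R)\,\zeta\,\nabla R^{T}$ satisfies $\E\|D_xg\|^2\le C_G$.

Let $S_1=\{R(x)\le R_1\}$ and $S_2=\{R(x)\ge R_2\}$. Under $\mu^{s_i}$, $R^2$ is an average of $n$ i.i.d.\ variables that are sub-exponential uniformly in $n$. Bernstein's inequality gives $\mu^{s_i}(S_i)\ge1-e^{-c_1n}$ for some $c_1>0$. Started from $\mu^{s_i}$, the chain with noise $g$ agrees with the stationary linear chain of level $s_i$ until the latter leaves $S_i$. A union bound gives
\[
\mu^{s_i}P_h^k(S_i)\ge1-(k+1)e^{-c_1n},\qquad i=1,2 .
\]
The sets $S_1$ and $S_2$ are at Euclidean distance at least $(R_2-R_1)\sqrt n$, while $\W_2(\mu^{s_1},\mu^{s_2})=\mathcal O(\sqrt n)$. The sequence is therefore metastable. It remains to verify \eqref{eq:gap}.

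\emph{Step 3: proof of {\rm(i)}.} Take $A=0$, so that $\bar R(s)=\sqrt{v_0+s^2v_1}$. By \eqref{eq:v},
\begin{equation}\label{eq:slope}
C_G\,\bar R'(\sigma)^2=\frac{C_G\,\sigma^2v_1^2}{v_0+\sigma^2v_1}>1 .
\end{equation}
So \eqref{eq:gap} holds for $s_2=\sigma$ and $s_1$ close to $\sigma$. If $\zeta\sim\mathcal N(0,I_n)$, then Assumption \ref{as:P} holds. For Assumption \ref{as:B}, take $N_b=n^2$ and $\zeta=N_b^{-1/2}\sum_jW_j$, with $W_j$ uniform on $\{-1,1\}^n$. Then $K=\sigma\sqrt{nN_b}$ and $\kappa^2=\chi/n$.

\emph{Step 4: proof of {\rm(ii)}.} We use the spiked noise that appears in the bias examples of \cite{PWa,PWb}. Let $\zeta_1=\pm\lambda^{-1/2}$ with probability $\lambda/2$ each, and $\zeta_1=0$ otherwise. Take $s_1=0$ and $s_2=\sigma$. The number $\bar R(0)$ does not depend on $\lambda$ and tends to zero as $A\to\infty$. Since $C_Gv_1>1$, we can fix $A$ such that $\sqrt{C_G}\,(\sigma\sqrt{v_1}-\bar R(0))>\sigma$. The function $(|t|-A)_+^2$ is convex and is at least $t^2-2A|t|$. Applying Jensen's inequality to $\xi_0$ in \eqref{eq:stat}, and using $\E|\zeta_1|=\sqrt\lambda$, we get
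\[
\bar R(\sigma)^2\ge\sigma^2v_1-2A\sigma\sqrt\lambda\sum_{l\ge1}|c_l| .
\]
So \eqref{eq:gap} holds for a sufficiently small $\lambda$ that does not depend on $n$.
\end{proof}

\begin{remark}[Estimators that are gradients]
The Gaussian example in part (i) can be made the gradient of a random potential, at the cost of doubling $\sigma^2$ and $C_G$ in Assumptions \ref{as:J} and \ref{as:P}. Let $\ell=\sigma/\sqrt{C_G}$ and $S=\phi\circ R$. With independent standard normal variables $\zeta_i,\zeta_i'$, put
\[
Z_i=\zeta_i\cos(x_i/\ell)+\zeta_i'\sin(x_i/\ell),\qquad Z_i'=\zeta_i\sin(x_i/\ell)-\zeta_i'\cos(x_i/\ell).
\]
At each $x$ these are again independent standard normal variables. The field
\[
g=\nabla\Big(\ell S\sum_iZ_i'\Big)=SZ+\ell\Big(\sum_iZ_i'\Big)\nabla S
\]
is Gaussian with covariance at most $2\sigma^2I_n$. Since $|\nabla S|=\mathcal O(n^{-1/2})$ and $\|\nabla^2S\|=\mathcal O(n^{-1})$,
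\[
D_xg\,u=-(S/\ell)\operatorname{diag}(Z')u+\langle\nabla S,u\rangle Z+\mathcal O(n^{-1/2}|u|)\quad\text{in }L^2 .
\]
Hence $\E|D_xg\,u|^2\le2C_G|u|^2$ for large $n$. On $S_1$ and $S_2$ the law of $g$ is the same as before, so Step 2 applies.
\end{remark}

\begin{remark}[Failure of synchronous coupling]
For the schemes of Theorem \ref{thm:lower}, synchronous coupling can fail as soon as $\delta C_G\ge2m$, even under Assumption \ref{as:P} with arbitrarily small $\sigma$. Take $n=1$, $U=mx^2/2$ and $g=\sigma Z_1$, with $Z_1$ as above. At each step $D_xg$ is $\mathcal N(0,C_G)$ and independent of the past. Let $\bar x_k$ be the derivative of $x_k$ with respect to $x_0$, and let $\bar x_k^0$ be its value when $g=0$. Then
\[
\E\bar x_k^2=(\bar x_k^0)^2+C_G\sum_{j<k}c_{k-j}^2\,\E\bar x_j^2 .
\]
Since $C_Gv_1\ge1$, summing over $k$ forces $\sum_k\E\bar x_k^2=\infty$. By Fatou's lemma, synchronously coupled chains satisfy no exponential mean square contraction estimate.
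\end{remark}

\section{Overdamped Limit}

The high friction limit of OBABO is, after renaming the stepsize, the SGLD recursion
\[
x'=x-h\,\mathcal G(x,W)+\sqrt{2h}\,\xi .
\]
Synchronous coupling gives the factor $(1-mh)^2+h^2C_G$ for the squared distance \cite[Proposition 1]{PWb}. For this scheme our upper and lower bounds meet exactly.

\begin{proposition}\label{prop:sgld}
Let $P_h$ be the SGLD kernel with $h\le2/(m+M)$, and define $L>0$ by
\[
L^2=(1-mh)^2+\frac{h^3\sigma^2C_G}{2+h\sigma^2}.
\]
Under Assumptions \ref{as:U}--\ref{as:P}, $\W_2(\mu P_h^k,\nu P_h^k)\le L^k\,\W_2(\mu,\nu)$ for all $\mu,\nu\in\mathcal P_2(\R^n)$. If $L>1$, there is a metastable sequence satisfying the same assumptions.
\end{proposition}

\begin{proof}
Take $E=\R^n$, $\pp=\qq=I_n$, $X=-\sqrt{h/2}\,g(x,W)$ and $J=-hD_xg(x,W)u$. Then $\chi=h\sigma^2/2$, and Proposition \ref{prop:poinc} with $t=1/(1+\chi)$ gives $\Gamma=h\sigma^2/(2+h\sigma^2)$. Also $\|I_n-h\nabla^2U\|\le1-mh$. The first claim follows from \eqref{eq:combine} and Proposition \ref{prop:dual}.

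For the second claim, \eqref{eq:stat} holds with $v_1=h^2/(1-(1-mh)^2)$ and $v_0=2v_1/h$. With these values \eqref{eq:slope} is equivalent to $L>1$. Steps 2 and 3 of the proof of Theorem \ref{thm:lower} then apply.
\end{proof}

\section{Examples}

\subsection{Gaussian smoothing}
Let $U_0\in C^2$ satisfy $\|\nabla^2U_0\|\le M$, with no convexity assumed. Suppose that $U(x)=\E U_0(x+\ell W)$ is $m$-strongly convex, where $W\sim\mathcal N(0,I_n)$. The estimator $\mathcal G(x,W)=\nabla U_0(x+\ell W)$ satisfies Assumption \ref{as:J} with $C_G=M^2$ and Assumption \ref{as:P} with $\sigma=\ell M$. The synchronous estimate gives a relaxation time of $\mathcal O(M^2/m^2)$ steps. Remark \ref{rem:steps} gives $\mathcal O(M/m+\ell M^2/m^{3/2})$, which is the full gradient order when $\ell\le\sqrt m/M$.

\subsection{Bayesian Logistic Regression}
Consider logistic regression with a Gaussian prior and covariates $a_1,\dots,a_N$, with minibatches drawn with replacement. The gradient of the $i$-th term is $t_i(x)a_i$ with $|t_i|\le1$. This remains true with the control variates used in \cite{LPW}. Assumption \ref{as:B} holds with
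\[
K=2N\max_i|a_i|,\qquad\sigma^2=\frac N{N_b}\Big\|\sum_ia_ia_i^T\Big\| ,
\]
and Assumption \ref{as:J} holds because the Hessians of the terms are bounded. The loss is therefore of order $h^3$ for the six schemes with $\Delta=0$. Here the terms are convex, so Remark \ref{rem:relative} already allows a smaller $C_G$, and we do not claim a further gain in the admissible stepsize.

\section{Conclusion}

The second order loss in existing contraction estimates cannot be avoided if only variances of the gradient noise are known. Under a Poincar\'e inequality, or for minibatches with bounded terms, it comes from the coupling. The thermal noise reduces it to third order, and dimension-free convergence ends where $\theta\delta C_G$ is of order $m$.

Some cases remain open. For BAOAB, rOABAO and UBU with minibatch noise we have proved only the $\W_1$ bound \eqref{eq:W1}, which has an extra term of order $h^{5/2}$. The lower bound does not cover rOABAO, because its random midpoint makes the coordinates dependent. For the kinetic schemes the upper and lower constants agree only as $r\to0$. Finally, as in \cite{LPW}, our results require $\gamma\gtrsim\sqrt M$, and they concern convergence to the invariant measure of the scheme. For the bias of that measure we refer to \cite{PWa,PWb}.

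\end{document}
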